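# Water-Filling Groups: How Well Group Power Bounds Can Replace Interference Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Water-filling with group bounded power constraints has an exact finite solution, and its group bounds have been proposed as a means of protecting primary users. This paper determines how the groups should be chosen and how much rate is lost when they replace the true interference constraints. Groups and bounds are fixed before the direct gains and weights are known. Their price is the worst-case ratio of the two optimal weighted sum rates. The users lie in $\mathbb R^d$, the primary receivers share one threshold, and the interference gains follow a power law with exponent $\gamma$ up to a bounded factor. For $\gamma>d$, a simple geometric partition is optimal on every network, within a constant factor, among all polymatroid constraints on the powers. Let $\Delta$ be the ratio of the largest to the smallest secondary-to-primary distance. The worst-case price of the best partition is $\Theta(\log\Delta)$ for $\gamma\ge d$ and $\Theta(\Delta^{\gamma(d-\gamma)/(2d-\gamma)})$ for $\gamma<d$, whatever the number of users. Partitions lose their constant-factor optimality for every $\gamma\le d$, and nested groups restore it. If the powers may also be rescaled and there is no sum budget, the worst-case price with $M$ primary receivers is $\Theta(\min\{\log M,\log\Delta\})$. All constants depend only on $d$, $\gamma$ and the bounded factor.**

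***Index Terms*—Water-filling, group power constraints, cognitive radio, aggregate interference, polymatroid, path loss.**

## I. INTRODUCTION

Water-filling is attractive for radio resource allocation because it is exact and cheap enough to be repeated whenever the channels change [1]. He, Zhao, Zhou and Niu [2] extended it to group bounded power constraints (WFGBP). The users are partitioned into groups, the power of each group is bounded below and above, and the total power is bounded. Their algorithm GWFGBP solves this problem in finitely many steps. They suggest using the upper bounds to limit the interference from secondary users (SUs) to primary users (PUs) in a cognitive network.

A PU, however, receives a weighted sum of all the SU powers, with different weights at each PU [3]. Group bounds can only approximate such constraints from the inside. In [2] the groups and their bounds are inputs. This paper asks which ones to use, and what the approximation costs.

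The conventional substitute for aggregate interference constraints is an individual limit for each SU. The two kinds of constraint are compared in [4], and location-based limits are studied in [5]–[7]. With $K$ SUs, individual limits guarantee only a fraction $1/K$ of the optimal rate in the worst case.

Two lines of work are closer in method. Milgrom [8], followed by de Vries and Vohra [9], approximates an independence system by an inner matroid. Our price is a continuous version of the reciprocal of his approximation quality. Halldórsson and Tonoyan [10] determine how well conflict graphs represent interference in link scheduling. Neither line treats power bounds under path loss, and we know of no earlier estimate of the prices studied here.

We first attach to each network a number $W$ that bounds the price of every polymatroid design from below. Our main result is that one geometric partition attains $W$ within a constant factor when the path-loss exponent exceeds the dimension and the PUs share one threshold. In this regime, the model of [2] is essentially as good as any polymatroid extension of it. We then show that the condition on the exponent is sharp, find the exact worst-case order of the price on both sides of it, and measure the benefit of nesting and rescaling.

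Section II defines the price and proves the lower bound. Section III constructs and analyzes the groups. Section IV gives examples and the complexity, and Section V concludes. Table I lists the notation.

## II. WATER-FILLING UNDER INTERFERENCE CONSTRAINTS

### A. Problem Statement and Conventional Approach

Each SU $k\in[K]=\{1,\dots,K\}$ has its own subchannel, with power $s_k$, direct gain $a_k\ge0$ and weight $w_k\ge0$. Write $s(S)=\sum_{k\in S}s_k$. Let $g_{mk}>0$ be the gain from SU $k$ to PU $m$, divided by the threshold of that PU. The sum budget $P\in(0,\infty]$ is included as a row $g_{0k}=1/P$. The true feasible region is

$$\mathcal I=\{s\ge0:\ g_m\cdot s\le1,\ m=0,\dots,M\}.\tag{1}$$

A *region* is a nonempty compact convex subset of $\mathbb R_+^K$. A *design* is a region $\mathcal G\subseteq\mathcal I$ chosen without knowledge of $a$ and $w$. Its rate and its *price* are

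$$C(\mathcal G)=\max_{s\in\mathcal G}\sum_kw_k\log(1+a_ks_k),\qquad \rho(\mathcal G)=\sup_{a,w}\frac{C(\mathcal I)}{C(\mathcal G)},\tag{2}$$

where the supremum is over data with $C(\mathcal I)>0$.

The individual limits $s_k\le1/(K\max_mg_{mk})$ have price at most $K$. No individual limits do better if all SUs have the same interference gains, since some SU then gets at most $1/K$ of the power it could use alone.

A design is *flat* if it has the WFGBP form

$$s\ge0,\qquad s([K])\le\hat P,\qquad \underline P_i\le s(\chi_i)\le\overline P_i\quad(i=1,\dots,T)\tag{3}$$

for a partition $\{\chi_i\}$ of $[K]$. It is *nested* if it is given by upper bounds on a family of groups, any two of which are disjoint or contained one in the other.

### B. The Price of a Design

The *rank* of a region is $f(S)=\max_{s\in\mathcal G}s(S)$. The rank of $\mathcal I$ is denoted by $h$. Call a region *pourable* if, for every chain $S_1\subset S_2\subset\cdots$, a single point of the region attains $f$ on all members of the chain.

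Polymatroids are pourable by Edmonds' greedy theorem [11], and they include all nested designs. Weighted Minkowski sums of pourable regions, which describe time sharing, are pourable too.

Flat designs are also pourable. Write $i\sim S$ if $\chi_i$ meets $S$. Order the SUs along the chain, and give each lower bound to the first SU of its group. Then raise these SUs to their upper bounds, in order, until the budget runs out. On each member of the chain this attains the evident upper bound, so

$$f(S)=\min\Big\{\sum_{i\sim S}\overline P_i,\ \hat P-\sum_{i\not\sim S}\underline P_i\Big\}.\tag{4}$$

For $c\ge0$ we have $c\cdot s=\int_0^\infty s(\{k:c_k\ge t\})\,dt$. Hence every pourable region satisfies

$$\max_{s\in\mathcal G}c\cdot s=\int_0^\infty f(\{k:c_k\ge t\})\,dt.\tag{5}$$

Its rank is monotone. It is also submodular, as is seen from the chain $A\cap B\subseteq A\cup B$.

**Proposition 2.1.** A pourable design has price

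$$\rho=\max_{S\ne\varnothing}h(S)/f(S).\tag{6}$$

If $\rho<\infty$, then for every $s\in\mathcal I$ the design contains a point $s'\ge s/\rho$.

The price is therefore also a bound on the loss of signal-to-noise ratio of every SU. The proposition is the continuous analogue of Milgrom's theorem [9, Thm. 8].

**Proof of Proposition 2.1.** Take unit weights and $a=\varepsilon\mathbf 1_S$. As $\varepsilon\to0$, the ratio in (2) tends to $h(S)/f(S)$.

Conversely, suppose the maximum in (6) is a finite number $\alpha\ge1$, and let $s\in\mathcal I$. By (5), $c\cdot s/\alpha\le\max_{s'\in\mathcal G}c\cdot s'$ for every $c\ge0$. The separation theorem gives $s/\alpha\in\mathcal G-\mathbb R_+^K$. Finally, $\log(1+a_ks_k/\alpha)\ge\alpha^{-1}\log(1+a_ks_k)$ by concavity. ∎

### C. A Lower Bound for All Pourable Designs

Define

$$W_m=\int_0^\infty h(\{k:g_{mk}\ge t\})\,dt,\qquad W=\max_{0\le m\le M}W_m.\tag{7}$$

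Under path loss, $W_m$ has the form of the sum in Wiener's criterion of potential theory [12].

**Proposition 2.2.** Every pourable design has price at least $W$. Moreover,
$$1\le W\le1+\max_{m\ge1}\ln\frac{\max_kg_{mk}}{\min_kg_{mk}}.$$

**Proof of Proposition 2.2.** The inclusion $\mathcal G\subseteq\mathcal I$, together with (5) and (6), gives $1\ge\max_{s\in\mathcal G}g_m\cdot s\ge W_m/\rho$.

Some $s\in\mathcal I$ makes a row $m$ tight, and then $W_m\ge g_m\cdot s=1$. For the upper bound, $W_0\le1$. For $m\ge1$, the integrand in (7) is at most $1/\max\{t,\min_kg_{mk}\}$ and vanishes for $t>\max_kg_{mk}$. ∎

All our constructions set their bounds in the same way. For a nested family $\mathcal L$ that contains $[K]$, put

$$\mathcal H=\{s\ge0:\ s(\chi)\le h(\chi)\text{ for }\chi\in\mathcal L\},\qquad \alpha=\max_m\max_{s\in\mathcal H}g_m\cdot s.\tag{8}$$

Then $\mathcal H/\alpha\subseteq\mathcal I\subseteq\mathcal H$, so $\mathcal H/\alpha$ is a design with price at most $\alpha$. Row $0$ contributes at most $1$ to $\alpha$. It remains to choose the groups.

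## III. CHOOSING THE GROUPS FROM THE GEOMETRY

Let SU $k$ be at $x_k\in\mathbb R^d$ and PU $m$ at $z_m\ne x_k$. In suitable units, assume

$$\sigma^{-1}|x_k-z_m|^{-\gamma}\le g_{mk}\le|x_k-z_m|^{-\gamma}\qquad(m\ge1),\tag{9}$$

where $\gamma>0$, and $\sigma\ge1$ accounts for bounded shadowing. Let $\Delta$ be the ratio of the largest to the smallest of the distances $|x_k-z_m|$.

Balls $B(z,R)$ are closed. When used as an argument of $s$ or $h$, a ball stands for the set of SUs in it. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d,\gamma,\sigma$. We will use

$$g_m\cdot s\le\gamma\int_0^\infty s(B(z_m,R))\,R^{-\gamma-1}\,dR.\tag{10}$$

### A. Flat Groups

The following rule makes groups small near the PUs and large far from them. It is a discrete form of the Whitney decomposition [13].

**Algorithm GRP:**

*Input:* the positions, the gains $g_{mk}$, the budget $P$, and a floor $\ell\ge0$.

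1) Compute $r_k=\max\{\ell,\min_m|x_k-z_m|\}$ for all $k$.
2) Choose an unassigned SU $c$ with the largest $r_c$, called a *leader*. Its group $\chi_c$ consists of all unassigned SUs in $B(x_c,r_c/2)$. Repeat until all SUs are assigned.
3) Apply (8) to these groups and $[K]$. Output the flat design with $\underline P_c=0$, $\overline P_c=h(\chi_c)/\alpha$ and $\hat P=h([K])/\alpha$.

Two properties of the groups are needed. First, $r_k$ is a 1-Lipschitz function of $x_k$, so $r_c/2\le r_k\le r_c$ for $k\in\chi_c$. The PU nearest to $x_c$ is within $3r_c/2$ of every member, and hence

$$h(\chi_c)\le\sigma(3r_c/2)^\gamma.\tag{11}$$

Second, if leader $c$ precedes leader $c'$, then $|x_c-x_{c'}|>r_c/2\ge(r_c+r_{c'})/4$. The balls $B(x_c,r_c/4)$ are therefore disjoint. Comparing volumes gives, for every point $z$ and every $R>0$,

$$\sum_{\text{leaders }c:\ r_c\le R,\ |x_c-z|\le R}r_c^d\le(5R)^d.\tag{12}$$

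**Proposition 3.1.** Assume (9) with $\gamma>d$, take $\ell=0$, and put
$$\kappa=\frac{\sigma\,10^d\,6^\gamma}{(2^{(\gamma-d)/2}-1)^2}.$$
For every $S\subseteq[K]$,

$$\min\Big\{P,\sum_{c\sim S}h(\chi_c)\Big\}\le\kappa\,h(S).\tag{13}$$

Consequently, the price of GRP is at most $\kappa W$, and so at most $\kappa$ times the price of any pourable design for the same network.

Inequality (13) says that any set of SUs can safely transmit a constant fraction of the power that the budget and their groups' separate limits would allow.

**Proof of Proposition 3.1.** Let $h_\infty$ be the rank of $\mathcal I$ when $P=\infty$. Since $h=\min\{P,h_\infty\}$ and $\kappa\ge1$, it suffices to bound the sum in (13) by $\kappa h_\infty(S)$. Linear programming duality gives $y_1,\dots,y_M\ge0$ with
$$\sum_my_m=h_\infty(S),\qquad \sum_my_mg_{mk}\ge1\quad(k\in S).$$

Take a leader $c\sim S$ and a member $k\in S\cap\chi_c$. For every $m$ we have $|x_c-z_m|\ge r_c$, so $|x_k-z_m|\ge|x_c-z_m|/2$. Let $Y(c,j)$ be the sum of $y_m$ over $z_m\in B(x_c,2^jr_c)$. Splitting the PUs into dyadic shells around $x_c$ gives
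$$1\le2^\gamma\sum_my_m|x_c-z_m|^{-\gamma}\le4^\gamma\sum_{j\ge1}\frac{Y(c,j)}{(2^jr_c)^\gamma}.$$
Put $q=2^{-(\gamma-d)/2}<1$. Since $\sum_{j\ge1}(1-q)q^{j-1}=1$, some $j\ge1$ satisfies

$$r_c^\gamma\le\frac{4^\gamma q^{1-j}2^{-j\gamma}}{1-q}\,Y(c,j).\tag{14}$$

Assign $c$ to one such class $j$.

Fix $j$ and scan its class in nonincreasing order of $r_c$. Keep $c$ if $B(x_c,2^jr_c)$ is disjoint from the balls already kept, and charge it to itself. Otherwise charge it to a kept leader whose ball it meets. A leader $c'$ charged to $c$ has $r_{c'}\le r_c$ and $|x_{c'}-x_c|\le2^{j+1}r_c$. By (12) and (14),
$$\sum_{c'\text{ charged to }c}r_{c'}^\gamma\le r_c^{\gamma-d}(10\cdot2^jr_c)^d\le\frac{10^d4^\gamma q^{j+1}}{1-q}\,Y(c,j).$$
The kept balls are disjoint, so their values $Y(c,j)$ add up to at most $h_\infty(S)$. Summing over $j$ gives
$$\sum_{c\sim S}r_c^\gamma\le10^d4^\gamma\frac{q^2}{(1-q)^2}\,h_\infty(S).$$
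With (11), this proves (13).

By (4) and (13), the rank of $\mathcal H$ is at most $\kappa h$. Then (5) gives $\alpha\le\kappa W$, and Proposition 2.2 completes the proof. ∎

**Remark 3.1.** The selection of disjoint balls is Vitali's argument [13]. Inequality (13) is an analogue of Aikawa's quasiadditivity of Riesz capacity over Whitney cubes [14], which concerns locally integrable kernels. The condition $\gamma>d$ is familiar from the convergence of interference sums in scheduling [15].

We next bound the price itself.

**Proposition 3.2.** Under (9), the price of GRP satisfies

$$\rho\lesssim\begin{cases}1+\log(\max_kr_k/\min_kr_k),&\gamma>d,\quad \ell=0,\\ 1+\log\Delta,&\gamma=d,\quad \ell=0,\\ \Delta^{\gamma(d-\gamma)/(2d-\gamma)},&\gamma<d,\quad \ell=\Delta^{(d-\gamma)/(2d-\gamma)},\end{cases}\tag{15}$$

where lengths are normalized so that the smallest SU–PU distance is $1$. For $\gamma\ge d$, there are networks on which no pourable design has a price of smaller order.

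**Proof of Proposition 3.2.** Fix $m\ge1$ and $s\in\mathcal H$. Put $V(R)=s(B(z_m,R))$ and $R'=\max\{R,\ell\}$. If $\chi_c$ meets this ball, then $r_c\le2R'$ and $|x_c-z_m|\le2R'$. By (11) and (12), summing over these groups,
$$V(R)\lesssim\sum r_c^\gamma,\qquad\sum r_c^d\le(10R')^d.$$
Also $V(R)\le h([K])\le\sigma\Delta^\gamma$, and $V(R)=0$ for $R<1$.

For $\gamma>d$, this gives $V(R)\lesssim\min\{R,\max_kr_k\}^{\gamma-d}R^d$. For $\gamma=d$, it gives $V(R)\lesssim\min\{R,\Delta\}^d$. Since $\min_kr_k=1$ in both cases, (10) yields the first two bounds.

For $\gamma<d$, use $r_c\ge\ell$ to get $V(R)\lesssim\min\{\ell^{\gamma-d}R'^d,\Delta^\gamma\}$. Split (10) at $\ell$ and at $R_0=\ell(\Delta/\ell)^{\gamma/d}$. Then
$$g_m\cdot s\lesssim\ell^\gamma+(R_0/\ell)^{d-\gamma}=\ell^\gamma+(\Delta/\ell)^{\gamma(d-\gamma)/d}.$$
The stated floor makes the two terms equal.

For the last claim, take $\sigma=1$, $P=\infty$, one PU, and SUs at distances $1,2,\dots,2^J$. Then (7) gives $W=1+J(1-2^{-\gamma})$. ∎

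### B. Limits of Flat Groups

The *lattice network* has SUs at the points of $\{1,\dots,n\}^d$ and PUs at $z_k=x_k+(\tfrac12,0,\dots,0)$, with $\sigma=1$ and $P=\infty$. Thus $K=M=n^d$ and $\Delta\asymp n$.

**Proposition 3.3.** On the lattice network with $n\ge16$, every flat design, with any partition and any lower and upper bounds, satisfies
$$\rho\gtrsim n^{\gamma(d-\gamma)/(2d-\gamma)}\quad(\gamma<d),\qquad\rho\gtrsim\frac{\log n}{\log\log n}\quad(\gamma=d).$$
In contrast, $W\lesssim\log n$ for $\gamma<d$, and $W\lesssim\log\log n$ for $\gamma=d$.

Hence the third bound in (15) is tight, and Proposition 3.1 fails for every $\gamma\le d$, however the partition is chosen.

**Proof of Proposition 3.3.** Put $u(m,k)=(1+|x_m-x_k|)^{-\gamma}\asymp g_{mk}$ and $\theta=\gamma/d$. Let $\varphi(N)=N^{1-\theta}$ if $\theta<1$, and $\varphi(N)=1+\ln N$ if $\theta=1$.

If $x_k$ is the $j$th nearest SU to $x_m$, then $u(m,k)\asymp j^{-\theta}$. Therefore any $N$ SUs have $\sum_ku(m,k)\lesssim\varphi(N)$, and the $N$ nearest have $\sum_ku(m,k)\asymp\varphi(N)$. Uniform power on a nonempty set $S$ then gives

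$$h(S)\gtrsim|S|/\varphi(|S|).\tag{16}$$

We also need the classical energy bound [12]. If $s\ge0$ is nonzero and supported on $S$, then

$$h(S)\gtrsim s(S)^2/\mathcal E(s),\qquad\mathcal E(s)=\sum_{k,k'}u(k,k')s_ks_{k'}.\tag{17}$$

To prove it, retain the SUs $k\in S$ with $\sum_{k'}u(k,k')s_{k'}\le2\mathcal E(s)/s(S)$. They carry at least half the power, by Markov's inequality. Given $m$, let $k$ be the retained SU nearest to $x_m$. Every retained $k'$ has $|x_{k'}-x_k|\le2|x_{k'}-x_m|$, so $u(m,k')\le2^\gamma u(k,k')$. The retained powers thus cause interference $\lesssim\mathcal E(s)/s(S)$ at every PU. Scaling them gives (17).

*Step 1: the groups are small.* Take a flat design with $\rho<\infty$. All the power of a group may be placed on one member, which has a PU at distance $1/2$. So $f(\chi_i)\le1$, and $h(\chi_i)\le\rho$ by (6). Let $\psi=\varphi(\max_i|\chi_i|)$. By (16),

$$\psi\lesssim\rho^{(1-\theta)/\theta}\quad(\theta<1),\qquad\psi\lesssim1+\log\rho\quad(\theta=1).\tag{18}$$

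Also, $\overline P_i\ge h(\chi_i)/\rho\gtrsim|\chi_i|/(\psi\rho)$.

*Step 2: the design admits a large total power.* Put $\Lambda=\sum_i\underline P_i$ and $F=\hat P-\Lambda\ge0$. Choose each group independently with probability $p=\psi/\varphi(K)\le1$. Let $S$ be the union of the chosen groups, and let $s=\mathbf 1_S/\psi$. Separating pairs in the same group from the other pairs,
$$\mathbb E\,s(S)=\frac K{\varphi(K)},\qquad\mathbb E\,\mathcal E(s)\lesssim\frac{pK\psi+p^2K\varphi(K)}{\psi^2}=\frac{2K}{\varphi(K)}.$$
By (17) and the Cauchy–Schwarz inequality, $\mathbb E\,h(S)\gtrsim K/\varphi(K)$. By (4), $\mathbb E f(S)\le F+p\Lambda$. Hence (6) gives
$$F+p\Lambda\gtrsim\frac K{\rho\,\varphi(K)}.$$

*Step 3: this power causes interference.* Let $N=\lfloor\psi K/\varphi(K)\rfloor$, so that $1\le N\le K$. We show that $\rho\psi\gtrsim\varphi(N)$.

If $p\Lambda\ge F$, then $\Lambda\gtrsim K/(\rho\psi)$. Every point of the design has total power at least $\Lambda$. Averaging its interference over all PUs gives
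$$1\gtrsim\Lambda\varphi(K)/K\gtrsim\varphi(N)/(\rho\psi).$$

Otherwise $F\gtrsim K/(\rho\varphi(K))$. Give power $\varepsilon/(\rho\psi)$ to each of the $N$ SUs nearest to $x_1$. For a small constant $\varepsilon$, this respects every $\overline P_i$ and uses at most $F$. Meeting the lower bounds takes at most $\Lambda$ more, so we obtain a point of the design. The constraint of PU 1 gives $1\gtrsim\varphi(N)/(\rho\psi)$.

For $\theta<1$ we have $N\gtrsim\psi K^\theta$, so $\rho\psi^\theta\gtrsim K^{\theta(1-\theta)}$. By (18), $\rho^{2-\theta}\gtrsim K^{\theta(1-\theta)}$, which is the first claim. For $\theta=1$ we obtain $\rho(1+\log\rho)\gtrsim\log K$, which is the second.

*Step 4: the size of $W$.* Proposition 2.2 gives $W\lesssim\log n$. Now let $\gamma=d$ and $1/2\le R\le\sqrt d\,n$. Add the constraints of the $O(R^d)$ PUs in $B(z_m,2R)$. Each SU in $B(z_m,R)$ receives a coefficient $\gtrsim\log(2+R)$, so $h(B(z_m,R))\lesssim R^d/\log(2+R)$. The ball is empty of SUs for $R<1/2$ and contains all of them at $R=\sqrt d\,n$. Therefore
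$$W_m=d\int_0^\infty h(B(z_m,R))R^{-d-1}\,dR\lesssim\log\log n.\qquad∎$$

### C. Nested Groups

The *dyadic family* consists of $[K]$ and the nonempty sets of SUs lying in a half-open dyadic cube. It is nested and has at most $2K-1$ distinct members. Water-filling over it reduces to ordinary water-filling problems by the decomposition method for polymatroids [16].

**Proposition 3.4.** Let $\gamma>0$ be arbitrary. Allow unequal thresholds, by multiplying both bounds in (9) by an arbitrary $\lambda_m>0$. The design (8) on the dyadic family has price at most $3^d\sigma(1+2\sqrt d)^\gamma W$. In particular, its price is $\lesssim1+\log\Delta$.

**Proof of Proposition 3.4.** Put $\beta=1+2\sqrt d$. The ball $B(z_m,R)$ meets at most $3^d$ dyadic cubes with side in $[R,2R)$, and they all lie in $B(z_m,\beta R)$. Thus every $s\in\mathcal H$ satisfies

$$s(B(z_m,R))\le3^d\,h(B(z_m,\beta R)).\tag{19}$$

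The SUs in the larger ball have $g_{mk}\ge t$, where $t=\lambda_m/(\sigma\beta^\gamma R^\gamma)$. Insert (19) into (10), multiplied by $\lambda_m$, and change the variable from $R$ to $t$. This gives $g_m\cdot s\le3^d\sigma\beta^\gamma W_m$. The last claim follows from Proposition 2.2. ∎

### D. Rescaled Powers

The substitution $t_k=b_ks_k$, with $b_k>0$, turns a water-filling problem into another one with direct gains $a_k/b_k$. Call a design *rescaled* if it is pourable in the variables $t$ for some $b$. Proposition 2.1 and construction (8) apply in these variables, with interference gains $g_{mk}/b_k$.

Rescaling can beat the original $W$. With one PU and $P=\infty$, the choice $b=g_1$ has price $1$. The next result shows how far this advantage extends.

**Proposition 3.5.** Assume (9), with any $\gamma>0$, and let $P=\infty$.

(i) With $b_k=\sum_mg_{mk}$, the design (8) on the dyadic family, formed in the variables $t$, has price $\lesssim1+\log M$.

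(ii) For every $J\ge1$ there is a network with $M=2^J$ and $\log\Delta\asymp J$ on which every rescaled design has price $\gtrsim J$.

With Proposition 3.4, this shows that the worst-case price of the best rescaled design is $\Theta(\min\{\log M,\log\Delta\})$ for $M,\Delta\ge2$.

**Proof of Proposition 3.5.** (i) Fix PU $m$. Put $D_{m'}=|z_{m'}-z_m|$, $R_k=|x_k-z_m|$ and
$$N(R)=\sum_{m'}\big(R/\max\{R,D_{m'}\}\big)^\gamma.$$
This function is nondecreasing, takes values in $[1,M]$, and satisfies $N(\beta R)\le\beta^\gamma N(R)$. Since $|x_k-z_{m'}|\le2\max\{R_k,D_{m'}\}$, we have $b_k\gtrsim R_k^{-\gamma}N(R_k)$. Hence

$$g_{mk}/b_k\lesssim1/N(R_k).\tag{20}$$

Let $s\in\mathcal I$. The SUs in $B(z_m,R)$ have total power at most $\sigma R^\gamma$. Their interference at PU $m'$ is at most $1$, and is at most $\sigma(2R/D_{m'})^\gamma$ if $D_{m'}\ge2R$. Summing over $m'$ gives $\sum_{k:R_k\le R}b_ks_k\lesssim N(R)$.

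By (19) in the rescaled variables, every $t\in\mathcal H$ now satisfies $t(B(z_m,R))\lesssim N(R)$. The SUs with $2^j\le N(R_k)<2^{j+1}$ therefore carry rescaled power $\lesssim2^j$. By (20), they contribute $O(1)$ to the interference at PU $m$. There are at most $1+\log_2M$ such classes.

(ii) Let $\lambda=\max\{4,4^{1/\gamma}\}$ and $\sigma=1$, and place all users on one line. There is a PU for each binary word $u$ of length $J$, and an SU for each binary word $v$ of length $|v|\in\{0,\dots,J\}$:
$$z_u=\sum_{i\le J}u_i\lambda^{1-i},\qquad x_v=\sum_{i\le|v|}v_i\lambda^{1-i}+\tfrac12\lambda^{-|v|}.$$
If the longest common prefix of $u$ and $v$ has length $i$, summing the geometric tails gives
$$\tfrac16\lambda^{-i}\le|x_v-z_u|\le\tfrac43\lambda^{-i}.$$
Thus $\Delta\asymp\lambda^J$.

Put $\tau_v=\lambda^{\gamma|v|}s_v$, and let $\pi_v$ be the set of prefixes of $v$, including $v$ itself. The distance estimate has two consequences.

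- Every $s\in\mathcal I$ satisfies $\tau(\pi_u)\lesssim1$ for each PU $u$.
- For a small constant $\varepsilon$, setting $\tau_v=\varepsilon$ on all words of one length, and $\tau_v=0$ elsewhere, gives a point of $\mathcal I$. This holds because $\sum_{i\ge0}(2\lambda^{-\gamma})^i\le2$.

Take a rescaled design with price $\rho$. Write its variables as $t_v=\omega_v\tau_v$, and let $f$ be its rank in these variables. For $c\in\mathbb Z$, put $A_c=\{v:2^c\le\omega_v<2^{c+1}\}$. Let $A_{c,j}$ consist of the words of length $j$ in $A_c$. For $v\in A_c$, define
$$\delta_v=f(\pi_v\cap A_c)-f\big((\pi_v\cap A_c)\setminus\{v\}\big)\ge0.$$
The second consequence and (6) bound $f(A_{c,j})$ from below. Adding the words of $A_c$ in order of length, monotonicity and submodularity bound it from above:
$$2^c|A_{c,j}|/\rho\lesssim f(A_{c,j})\le\sum_{v\in A_c,\ |v|\le j}\delta_v.$$
Multiply by $2^{-c-j}$ and sum over $c$ and $j$. For a uniformly random PU $u$, the increments $\delta_v$ telescope along $\pi_u$, so

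$$\frac{J+1}\rho\lesssim\sum_c2^{-c}\sum_{v\in A_c}2^{-|v|}\delta_v=\mathbb E\sum_c2^{-c}f(\pi_u\cap A_c).\tag{21}$$

Finally, apply (5) with coefficients $1/\omega_v$ on $\pi_u$ and zero elsewhere. At levels between $2^{-c-2}$ and $2^{-c-1}$, the level set contains $\pi_u\cap A_c$. By the first consequence,
$$\sum_c2^{-c-2}f(\pi_u\cap A_c)\le\max\tau(\pi_u)\lesssim1,$$
where the maximum is over the design. With (21), this gives $\rho\gtrsim J$. ∎

## IV. NUMERICAL RESULTS AND COMPLEXITY ANALYSIS

**Example 1.** In the plane, take $\gamma=3$, $\sigma=1$, $P=\infty$ and one PU at the origin. Place 100 SUs at each of $(1,0)$, $(-2,0)$ and $(0,4)$. Their interference gains are $1$, $1/8$ and $1/64$.

GRP forms three groups, with $h$-values $1$, $8$ and $64$, and $h([K])=64$. The worst interference in $\mathcal H$ comes from the group powers $(1,8,55)$. Hence $\alpha=183/64\approx2.86$, or 4.6 dB.

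Here $W=2.75$, so no pourable design improves on this by more than 0.2 dB. Individual limits with price $\rho$ must be at least $1/(\rho g_{1k})$ for each SU. They therefore have price at least $300$, or 24.8 dB.

**Example 2.** On the lattice network, the best flat design behaves in three different ways.

- For $d=2$ and $\gamma=4$, all $r_k$ equal $1/2$, and the price is bounded independently of $n$.
- For $d=\gamma=2$, the price is $\Omega(\log n/\log\log n)$, while nested groups achieve $O(\log\log n)$.
- For $d=3$ and $\gamma=2$, the price is $\Theta(\sqrt n)$, while nested groups achieve $O(\log n)$.

### A. Complexity Analysis

GRP is run only when the positions or interference gains change. For fixed $d$, Step 1 takes $O(KM)$ operations and Step 2 takes $O(K^2)$. With $T$ groups, Step 3 solves $T+1$ linear programs and obtains $\alpha$ from one greedy pass per PU.

Each later change of the direct gains or weights requires one run of GWFGBP. This takes $O(K^2)$ operations [2], independently of $M$, and needs no further interference check.

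The constant $\kappa$ has not been optimized. For a given network, the computed $\alpha$ and $W$ bracket the best pourable price directly, as in Example 1.

## V. CONCLUSION

We have determined the order of the loss caused by replacing interference constraints with fixed group power bounds under the power-law model (9). When $\gamma>d$, a geometric partition is within a constant factor of the best polymatroid design on every network. Its price grows at most logarithmically with the spread of distances to the nearest PU, and the bound does not involve the number of users.

When $\gamma\le d$, partitions no longer have this optimality, and for $\gamma<d$ their worst-case price is polynomial in $\Delta$. Nested groups are constant-factor optimal among polymatroid designs for every exponent. Without a sum budget, rescaling brings the worst-case price to order $\min\{\log M,\log\Delta\}$, and no rescaled design does better.

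**TABLE I. LIST OF VARIABLES**

| Variable | Meaning |
|---|---|
| $K$, $M$ | numbers of SUs and PUs |
| $a_k$, $w_k$, $s_k$ | direct gain, weight and power of SU $k$ |
| $g_{mk}$ | interference gain divided by the threshold |
| $\mathcal I$, $h$ | true feasible region and its rank |
| $\mathcal G$, $f$, $\rho$ | a design, its rank and its price |
| $\mathcal H$, $\alpha$ | outer region and back-off factor in (8) |
| $W$ | lower bound (7) on the price |
| $d$, $\gamma$, $\sigma$ | dimension, path-loss exponent, shadowing bound |
| $r_k$, $\ell$ | distance to the nearest PU, and the floor imposed on it |
| $\Delta$ | ratio of largest to smallest SU–PU distance |
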